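\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Utility Comparison\\ for Population-Level Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Immorlica, Ligett and Ziani compare a school that reveals its students' grades to a university with a school that signals about them strategically. Types and grades are binary, a fraction $0<p<1/2$ of students have high type, and a grade matches the type with probability $q\geq 1-p$. Their comparison theorem says, with tight constants, that the strategic school gets more students admitted, and that accurate grades help it while hurting the revealing school.

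We prove this theorem, including tightness, without the revelation principle, a formula for the strategic school's utility, or calculus. A strategic school can always add noise to its own grades, so its problem needs to be solved only at the two extreme accuracies, where the answer is immediate. Separately, we recover the optimal schemes and the error-rate comparisons. We also prove that for each $q\in[1-p,1)$, a public test of accuracy equal to or slightly above $1-p$ strictly increases the ratio of the two schools' utilities.
\end{abstract}

\section{Introduction}

People are often judged on reports written by an institution that wants them to succeed. A university, for instance, learns about applicants largely from their schools. If one school designs its reports with care and another just forwards its records, equally able students can face different odds of admission.

How large can this difference be? Does it shrink when schools know their students better? Immorlica, Ligett and Ziani~\cite{ILZ19} answer both questions in a model with binary types and binary grades. Their Theorem~4.6 shows that strategic signaling can as much as double the fraction of students admitted, and that better grades drive the two schools apart. To prove it, they reduce to two signals by the revelation principle, find the optimal scheme at every grade accuracy, compute its value as a rational function of the accuracy, and differentiate.

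In this paper, we replace those four steps with one observation: \emph{a school with better grades can imitate a school with worse ones}. The strategic school's utility is therefore monotone in the accuracy, whatever its optimal scheme may be, and only the two extremes need attention. With the worst grades that the model allows, the university barely accepts a high grade, so no low grade can be pooled with it. With perfect grades, the school can pool exactly one weak student with each strong one.

\paragraph{Summary of contributions} Throughout, the prior satisfies $0<p<1/2$ and the grade accuracy satisfies $q\geq 1-p$, as in~\cite{ILZ19}. The proof of the comparison theorem consists of Observation~\ref{obs:even} and Section~\ref{sec:impacts}. The later sections are not needed for it. In Section~\ref{sec:opt} we obtain the three optimal schemes of~\cite{ILZ19} from a single statement, and in Appendix~\ref{app:rates} we deduce the bounds on error rates. In Section~\ref{sec:test-impact} we prove that, for $q<1$, the noisiest tests allowed by the model increase the ratio of utilities. In~\cite{ILZ19}, that a test can increase this ratio is shown by plots at $p=0.35$.

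\section{Related work}

The closest work is~\cite{ILZ19}, to which the model and the statements of Theorems~\ref{thm:main} and~\ref{thm:rates} are due. We also keep its last step, which reads the constants off the endpoint values of two monotone functions. What changes is how the strategic school's monotonicity and endpoint values are obtained.

The model is an instance of Bayesian persuasion, introduced by Kamenica and Gentzkow~\cite{KG11}. The school's problem can be solved by their concavification method, or by the greedy knapsack method for two actions described by Babichenko et al.~\cite[Section~2.1]{BTXZ21}. Both are ways of finding the optimum at a given accuracy, which is the step we avoid. We know of no earlier proof of the comparison theorem that avoids it.

Our ingredients are standard. Simulating a less informative experiment by adding noise is Blackwell's garbling argument~\cite{B53}. Ichihashi~\cite{I19} studies in much greater generality how persuasion depends on the sender's information. The value $2p$ for perfect grades comes from the prosecutor example of~\cite{KG11}, and the matching upper bound is Markov's inequality for the posterior, used in this way in, e.g.,~\cite[Proposition~3.2]{BTXZ21}. We prove everything that we use.

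Regarding tests, Kolotilin~\cite{K18} shows that payoffs in persuasion need not be monotone in the precision of the receiver's private information. Garg, Li and Monachou~\cite{GLM20} and Kannan et al.~\cite{KNRV21} study unequal access to testing, whereas here all students take the same test.

\section{Model}\label{sec:model}

We use the model of~\cite{ILZ19}. A student has a type $t\in\{0,1\}$, with $\Pr[t=1]=p$. The school sees only a grade $g\in\{0,1\}$, which equals $t$ with probability $q$ for either type. It commits publicly to a \emph{signaling scheme}, a randomized map from the grade to a signal $\sigma$ in an arbitrary measurable space. Admitting the student is worth $v=2t-1$ to the university, which knows $p$ and $q$, sees $\sigma$, and admits on the event
\[
A=\{\E[v\mid\sigma]\geq 0\}.
\]
The school's utility is $\Pr[A]$. A \emph{revealing} school sends $\sigma=g$ and gets utility $U_r(p,q)$. A \emph{strategic} school gets the supremum $U_s(p,q)$ of $\Pr[A]$ over all schemes.\footnote{The supremum is attained (Section~\ref{sec:opt}), but the comparison theorem does not need this.}

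\begin{assumption}\label{as:range}
$0<p<1/2$ and $1-p\leq q\leq 1$.
\end{assumption}

This is the parameter range of~\cite{ILZ19}, and we assume it throughout. In this range the university would accept a high grade and reject a low one:
\begin{equation}\label{eq:grades}
\begin{aligned}
\E[v\one_{g=1}]&=pq-(1-p)(1-q)=p+q-1\geq 0,\\
\E[v\one_{g=0}]&=p(1-q)-(1-p)q=p-q<0.
\end{aligned}
\end{equation}
The only limit on a school that we need is that the university at least breaks even.

\begin{observation}\label{obs:even}
Under any scheme, the admission probabilities $x_g=\Pr[A\mid g]$ satisfy
\[
0\;\leq\;\Pr[A,\,t=1]-\Pr[A,\,t=0]\;=\;(p+q-1)\,x_1-(q-p)\,x_0 .
\]
\end{observation}

\begin{proof}
The middle expression is $\E[v\one_A]=\E\big[\E[v\mid\sigma]\one_A\big]\geq0$. Given $g$, the event $A$ is independent of $t$, so the equality follows from~\eqref{eq:grades}.
\end{proof}

\section{The impact of strategic signaling}\label{sec:impacts}

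We show that the two schools have the same utility at $q=1-p$ and move in opposite directions as $q$ grows.

\subsection{The schools' utilities}

\begin{lemma}[Revealing school]\label{lem:revealing}
$U_r(p,q)$ is decreasing in $q$, from $2p(1-p)$ at $q=1-p$ to $p$ at $q=1$.
\end{lemma}

\begin{proof}
By~\eqref{eq:grades}, $U_r(p,q)=\Pr[g=1]=1-p-(1-2p)q$.
\end{proof}

\begin{lemma}[Strategic school]\label{lem:strategic}
$U_s(p,q)$ is non-decreasing in $q$, from $2p(1-p)$ at $q=1-p$ to $2p$ at $q=1$.
\end{lemma}

\begin{proof}
Let $1-p\leq q'\leq q$. Flipping a grade of accuracy $q$ with probability $(q-q')/(2q-1)$ gives a grade of accuracy $q'$. A school with accuracy $q$ can do this and then run any scheme designed for $q'$. Type and signal then have the same joint distribution as at accuracy $q'$, so $U_s(p,q)\geq U_s(p,q')$.

At $q=1-p$, Observation~\ref{obs:even} forces $x_0=0$. Only high grades can be admitted, so revealing is optimal, and $U_s(p,1-p)=2p(1-p)$.

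By the same observation, $\Pr[A]\leq 2\Pr[A,\,t=1]\leq 2p$. At $q=1$ the school attains this bound by giving one signal to all the high types and to an equal mass $p<1-p$ of low types.
\end{proof}

\subsection{Consequences for access to opportunity}

\begin{theorem}[{\cite[Theorem~4.6]{ILZ19}}]\label{thm:main}
Let $0<p<1/2$ and $1-p\leq q'\leq q\leq 1$. Then:
\begin{itemize}
\item better grades help a strategic school,
\[U_s(p,q')\leq U_s(p,q)\leq \frac{1}{1-p}\,U_s(p,q');\]
\item signaling strategically is at least as good as revealing,
\[U_r(p,q)\leq U_s(p,q)\leq 2\,U_r(p,q);\]
\item better grades hurt a revealing school,
\[U_r(p,q)\leq U_r(p,q')\leq 2(1-p)\,U_r(p,q).\]
\end{itemize}
All six bounds are tight. The upper bounds are equalities at $(q,q')=(1,1-p)$, and the lower bounds are equalities at $q=q'=1-p$.
\end{theorem}

\begin{proof}
The two lemmas give
\[
p\;\leq\; U_r(p,q)\;\leq\; U_r(p,q')\;\leq\; 2p(1-p)\;\leq\; U_s(p,q')\;\leq\; U_s(p,q)\;\leq\; 2p .
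\]
The lower bounds are part of this chain. The three pairs being compared lie in $[2p(1-p),2p]$, $[p,2p]$ and $[p,2p(1-p)]$ respectively, and the ratios of these endpoints give the upper bounds. At $(q,q')=(1,1-p)$ each pair consists of the endpoints of its interval. At $q=q'=1-p$ all four utilities coincide.
\end{proof}

\paragraph{Remark} The theorem is stated in~\cite{ILZ19} for $q>q'$. On that range the lower bounds are strict (see Appendix~\ref{app:rates}), and they are tight in the limit. Indeed, take $q'=1-p$ and let $q$ decrease to $1-p$. Observation~\ref{obs:even} forces $x_0\to0$ uniformly over schemes, and $\Pr[A]\leq U_r(p,q)+x_0$, so all four utilities tend to $2p(1-p)$.

\section{Intervention: a standardized test}

We now add a public test score. The university must then break even at each score separately, and this determines the optimal scheme.

\subsection{Augmented model}

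The score $s\in\{0,1\}$ equals $t$ with probability $\delta\in[1/2,1]$ for either type, and is independent of $g$ given $t$. A scheme may depend on both $g$ and $s$, and the admission event becomes $A=\{\E[v\mid\sigma,s]\geq0\}$. We denote the schools' utilities by $U_r(p,q,\delta)$ and $U_s(p,q,\delta)$. Let
\[
w(g,s)=\Pr[t=1,\,g,\,s]-\Pr[t=0,\,g,\,s]
\]
be the total worth to the university of the students with grade $g$ and score $s$. Conditioning on the type gives
\begin{equation}\label{eq:order}
w(1,s)-w(0,s)=(2q-1)\Pr[s]\geq 0 .
\end{equation}
We disregard what a scheme does on pairs $(g,s)$ of probability zero.

\subsection{Optimal signaling}\label{sec:opt}

The next argument uses the same linear constraint as~\cite{ILZ19}. Writing it in terms of $w$ lets us treat all cases together.

\begin{theorem}\label{thm:opt}
Under Assumption~\ref{as:range}, fix a score $s$ and write $w_g=w(g,s)$. It is optimal to send a signal $\sigma^+$ to grade $g$ with probability $x_g^*$, and a signal $\sigma^-$ otherwise, where
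\[
(x_1^*,x_0^*)=
\begin{cases}
(1,\,1), & \text{if } w_0+w_1\geq0,\\
(1,\,w_1/|w_0|), & \text{if } w_0+w_1<0\leq w_1,\\
(0,\,0), & \text{if } w_1<0.
\end{cases}
\]
Every optimal scheme has $\Pr[A\mid g,s]=x_g^*$. The same holds without a test, taking $s$ to be constant.
\end{theorem}

\begin{proof}
The cases are disjoint by~\eqref{eq:order}. Take any scheme and put $x_g=\Pr[A\mid g,s]$. The university sees $s$, so the proof of Observation~\ref{obs:even}, applied to students with score $s$, gives $w_1x_1+w_0x_0\geq0$. In the second case $w_0<-w_1\leq0$, so $x_0\leq w_1/|w_0|<1$. In the third case both weights are negative, so $x_0=x_1=0$. Hence $x_g\leq x_g^*$ in every case. The stated scheme attains both bounds, because $w_1x_1^*+w_0x_0^*\geq0$ means that $\sigma^+$ is accepted.
\end{proof}

Without a test, \eqref{eq:grades} puts us in the second case, and we get \cite[Theorem~4.1]{ILZ19}:
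\begin{equation}\label{eq:notest}
x_1^*=1,\qquad x_0^*=\frac{p+q-1}{q-p}.
\end{equation}
With a test, the sums that decide the case are
\begin{equation}\label{eq:sums}
w(0,1)+w(1,1)=p+\delta-1,\qquad w(0,0)+w(1,0)=p-\delta<0 .
\end{equation}
Suppose that $\delta\geq1-p$, as in Section~5 of~\cite{ILZ19}. Then every student with a high score is admitted. If $w(1,0)<0$, nobody with a low score is. Otherwise, among students with a low score, all high grades are admitted, and low grades are admitted with probability
\[
\frac{w(1,0)}{|w(0,0)|}=\frac{pq(1-\delta)-(1-p)(1-q)\delta}{(1-p)q\delta-p(1-q)(1-\delta)} .
\]
This is \cite[Theorem~5.4]{ILZ19}. Since Theorem~\ref{thm:opt} does not require $\delta\geq 1-p$, it also gives the scheme in Appendix~E of that paper.

\subsection{Impact of the test}\label{sec:test-impact}

Following~\cite{ILZ19}, we measure inequality by the ratio $U_s/U_r$. When grades are imperfect, a test near the bottom of the range $\delta\geq1-p$ always increases it.

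\begin{theorem}\label{thm:test}
Let $0<p<1/2$ and $1-p\leq q<1$. There is an $\eta>0$, depending on $p$ and $q$, such that
\[
\frac{U_s(p,q,\delta)}{U_r(p,q,\delta)}>\frac{U_s(p,q)}{U_r(p,q)}
\qquad\text{whenever } 1-p\leq\delta<1-p+\eta .
\]
At $q=\delta=1-p$, the test raises the ratio from $1$ to $2$.
\end{theorem}

\begin{proof}
By~\eqref{eq:order} and~\eqref{eq:sums}, $w(1,1)\geq0>w(0,0)$. At $\delta=1-p$ we have $w(0,1)=p(1-p)(1-2q)<0$, and we take $\eta$ small enough that $w(0,1)$ stays negative. There are two cases.

If $w(1,0)<0$, the strategic school's admitted students are those with $s=1$, and the revealing school's are those with $g=s=1$. The claim is then
\begin{equation}\label{eq:caseA}
\frac{1}{\Pr[g=1\mid s=1]}>\frac{U_s(p,q)}{U_r(p,q)} .
\end{equation}

If $w(1,0)\geq0$, the revealing school's admitted students are those with $g=1$, just as without the test. We must therefore show that the test reduces the strategic school's rejections. By Theorem~\ref{thm:opt} and~\eqref{eq:sums}, these consist of a fraction $(\delta-p)/|w(0,0)|$ of the students with $g=s=0$. Without the test, they consist of a fraction $(1-2p)/(q-p)$ of those with $g=0$. The claim is then
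\begin{equation}\label{eq:caseB}
\frac{\delta-p}{\big|\E[v\mid g=0,s=0]\big|}<\frac{1-2p}{\big|\E[v\mid g=0]\big|} .
\end{equation}

All terms of~\eqref{eq:caseA} and~\eqref{eq:caseB} are continuous in $\delta$, so it suffices to check both inequalities at $\delta=1-p$. There a high score makes the two types equally likely, so the left side of~\eqref{eq:caseA} is $2$. The right side is less than $2$, because $U_s(p,q)\leq2p$ and $U_r(p,q)>p$. In~\eqref{eq:caseB} the numerators are equal. Since $q<1$, a low grade leaves positive odds of a high type, and a low score multiplies these odds by $(1-\delta)/\delta<1$. Hence $\E[v\mid g=0,s=0]<\E[v\mid g=0]<0$, which gives~\eqref{eq:caseB}.

Finally, at $q=\delta=1-p$ we have $w(1,0)=p(1-p)(2p-1)<0$, so the ratio with the test is $2$. Without the test it is $1$, by Theorem~\ref{thm:main}.
\end{proof}

\section{Further discussion and future directions}

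Two steps of Lemma~\ref{lem:strategic} do not depend on grades being binary. The imitation argument applies whenever one grading system is a garbling of another, and the bound $2p$ holds whatever the school observes. The binary symmetric model matters for the revealing school's decline and for the meeting point $2p(1-p)$. One might ask which richer families of grades keep these two features, since the same chain of inequalities would then apply.

Theorem~\ref{thm:test} concerns only the noisiest tests and does not estimate $\eta$. It would be useful to know, for richer grades and scores, how accurate a test must be before it is certain not to increase inequality.

\appendix

\section{False positive and negative rates without a test}\label{app:rates}

Write $FPR=\Pr[A\mid t=0]$ and $FNR=1-\Pr[A\mid t=1]$, with a subscript for the kind of school. We suppress the argument $p$.

\begin{theorem}[{\cite[Theorem~A.1]{ILZ19}}]\label{thm:rates}
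Let $0<p<1/2$ and $1-p\leq q'\leq q\leq1$. Then:
\begin{itemize}
\item for a strategic school,
\[FPR_s(q')\leq FPR_s(q)\leq\frac{FPR_s(q')}{1-p},\qquad FNR_s(q)\leq FNR_s(q');\]
\item between the two schools,
\[FPR_r(q)\leq FPR_s(q),\qquad \frac{1-2p}{1-p}\,FNR_r(q)\leq FNR_s(q)\leq FNR_r(q);\]
\item for a revealing school,
\[FPR_r(q)\leq FPR_r(q'),\qquad FNR_r(q)\leq FNR_r(q').\]
\end{itemize}
None of the constants can be improved.
\end{theorem}

\begin{proof}
Both rates of a revealing school equal $1-q$, which gives the third item. Under~\eqref{eq:notest} the university exactly breaks even, so half of the admitted students have each type. Also, a high type is rejected with probability $(1-q)(1-x_0^*)$. Thus
\begin{equation}\label{eq:rates}
(1-p)\,FPR_s(q)=p\,\big(1-FNR_s(q)\big)=\tfrac12\,U_s(q),
\qquad FNR_s(q)=(1-q)\,\frac{1-2p}{q-p}.
\end{equation}
The first item now follows from the first item of Theorem~\ref{thm:main}. For the second, $U_s(q)\geq2p(1-p)$ gives $FPR_s(q)\geq p\geq1-q$, and the factor $(1-2p)/(q-p)$ decreases from $1$ to $(1-2p)/(1-p)$ as $q$ goes from $1-p$ to $1$.

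Every bound with constant $1$ is an equality at $q=q'=1-p$. The constant $1/(1-p)$ is attained at $(q,q')=(1,1-p)$, and $(1-2p)/(1-p)$ is the limit of $FNR_s(q)/FNR_r(q)$ as $q\to1$.
\end{proof}

By~\eqref{eq:rates}, $FNR_s$ is strictly decreasing in $q$, so $U_s$ is strictly increasing. Together with Lemma~\ref{lem:revealing}, this shows that the lower bounds of Theorem~\ref{thm:main} are strict when $q>q'$.

\end{document}
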